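# MEMBERSHIP RECOVERY AT THE SUPERVISED RATE FROM ARBITRARY CONDITIONALLY INDEPENDENT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharp limits for recovering latent memberships have been derived one model at a time. We give a reduction that covers every model in which each of $n$ units carries $T$ measurements that are independent given its group. The number of groups is fixed, their sizes are proportional to $n$, and $T$ exceeds a constant. Arbitrary supervised learners can then be converted into a label-free estimator whose mis-clustering risk is at most a constant times their error, plus $O(n^{-A})$ for any fixed $A$. The learners are evaluated with an $\varepsilon$ fraction of the training units and the worst $\varepsilon$ fraction of the test measurements removed. For identically distributed measurements, the minimax risks of clustering and classification therefore agree up to constants, this remainder, and a factor $1+\varepsilon$ in $T$. The estimator takes exponential time. As an application, we treat symmetric two-group regression with isotropic Gaussian design, fixed noise level, and $T\to\infty$ with $T=O(\log n)$. In every dimension and for every compact set of unit coefficient vectors, we express the mis-clustering exponent and the exact-recovery threshold through the minimax risk of ordinary regression with $(1\pm\varepsilon)nT$ observations.

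## 1 INTRODUCTION

When a population consists of a few latent groups, one often wants to know who belongs to which. Anonymous (2027) determines the limits of this task in two-component regression with Gaussian design, one observation per unit, and dimension at most a small multiple of $n$. For noise-to-signal ratio $r$, the risk has order $\min(1,r)$ up to an exponentially small term, and exact recovery requires $nr\to0$. That paper notes that an oracle does no better at this scale. It points to more groups, other designs, and repeated measurements or multiple data sources as further directions.

A general question lies behind these directions. An analyst who is told the memberships of all other units faces a supervised classification problem, and its risk bounds the clustering risk from below. This bound has been matched in several models, each time by using the geometry of the model. We show that independence among a unit's measurements is enough to match it, up to a small loss of data.

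We observe an $n\times T$ array of independent variables

$$W_{it}\sim P_{z_i,t},\qquad i\in[n],\ t\in[T]. \tag{1}$$

The laws $P=(P_{k,t})$ are arbitrary, on arbitrary measurable spaces. We fix $K\ge2$ and $c_0\in(0,1/K)$. The unknown vector $z$ belongs to the set $\mathcal Z_n$ of vectors in $[K]^n$ whose group sizes $n_k(z)$ are all at least $c_0n$. Columns may represent different sources or periods. We speak of *repeated measurements* when $P_{k,t}$ does not depend on $t$.

The difficulty is that a supervised learner is a black box. One mislabeled row may ruin it. There are exponentially many candidate labelings and only $n$ rows on which to compare them. Exact recovery also needs error rates below $1/n$, which $n$ rows cannot measure directly. We address these problems by cutting held-out rows into blocks and recombining the blocks across units.

### 1.1 Main results

The loss is $\bar h(v,z)=n^{-1}\min_\pi d_H(v,\pi\circ z)$, where $d_H$ is Hamming distance and $\pi$ ranges over permutations of $[K]$.

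A *learner* $\mathcal A$ is a measurable, possibly randomized map from labeled rows to a classifier $f$ of rows. Suppose it is trained on $n_k$ rows from each group $k$, and write $\mathbf n=(n_k)$. Its error is

$$\operatorname{err}(\mathcal A;P,\mathbf n)=\sum_{k=1}^K\mathbb P\big(f(W^{(k)})\ne k\big),$$

where $W^{(k)}$ is a fresh row from group $k$.

**Theorem 1.1 (Model-free reduction).** *Fix $\varepsilon\in(0,1)$ and $A>0$. There is $C=C(K,c_0,\varepsilon,A)$ such that the following holds for $T\ge C$. For each $S\subset[T]$ with $|S|\le\varepsilon T$, let $\mathcal A_S$ be a learner whose classifier ignores the columns in $S$. Algorithm 3.1 uses only these learners and the unlabeled array. For every $P$ and every $z\in\mathcal Z_n$, it satisfies*

$$\mathbb E\,\bar h(\widehat z,z)\le C\max_{|S|\le\varepsilon T}\operatorname{err}\big(\mathcal A_S;P,\lceil(1-\varepsilon)\mathbf n(z)\rceil\big)+Cn^{-A}.$$

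No condition is placed on dimension, moments, separation, or the stability of the learners.

For a class $\mathcal P$ of laws, let $R_H$ be the minimax value of $\mathbb E\bar h$ over $\mathcal P\times\mathcal Z_n$. Let $R_{\rm ex}$ be that of $\mathbb P(\bar h>0)$, so that $R_{\rm ex}\le nR_H$. The supervised risk is $R_S=\inf_{\mathcal A}\sup_{P,z}\operatorname{err}(\mathcal A;P,\mathbf n(z))$.

**Theorem 1.2 (Repeated measurements).** *Fix $\varepsilon,A>0$. There is $C=C(K,c_0,\varepsilon,A)$ such that, for every repeated-measurement class $\mathcal P$, all $n\ge C$, $T\ge1$ and $T'\ge\max\{(1+\varepsilon)T,C\}$,*

$$C^{-1}R_S(n,T')\le R_H(n,T')\le C\,R_S(n,T)+Cn^{-A}. \tag{2}$$

*Moreover, uniformly in $\mathcal P$ and $T\ge1$,*

$$R_H(n,3T)\le C\,R_S(n,T)+o(1/n). \tag{3}$$

We next return to regression. Consider

$$y_{it}=z_i\,x_{it}^\top\beta+\sigma\xi_{it},\qquad z_i\in\{\pm1\},\quad x_{it}\sim N(0,I_p),\quad \xi_{it}\sim N(0,1), \tag{4}$$

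with all $x_{it},\xi_{it}$ independent. The vector $\beta$ lies in a known compact subset $\mathcal B$ of the unit sphere, such as the sparse, low-rank or binary unit vectors. Let

$$M(N)=\inf_{\widehat\beta}\sup_{\beta\in\mathcal B}\mathbb E\|\widehat\beta-\beta\|^2$$

be the minimax risk of *ordinary* regression, $y=x^\top\beta+\sigma\xi$, with $\lfloor N\rfloor$ observations. Put

$$\mathsf R^2(N)=\frac{1-M(N)}{1+\sigma^2},\qquad I(N)=-\tfrac12\log\big(1-\mathsf R^2(N)\big).$$

Thus $\mathsf R^2$ is the minimax fraction of response variance explained out of sample.

**Theorem 1.3 (Sharp limits in mixed regression).** *In (4), fix $\sigma>0$ and let $T\to\infty$ with $T=O(\log n)$. Let $p$ and $\mathcal B$ depend on $n$ arbitrarily. For each $\varepsilon\in(0,1)$ and all large $n$,*

$$e^{-T[I((1+\varepsilon)nT)+\varepsilon]}\le R_H\le e^{-T[I((1-\varepsilon)nT)-\varepsilon]}.$$

*If $T\,I((1-\varepsilon)nT)\ge(1+\varepsilon)\log n$, then $R_{\rm ex}\to0$. If $T\,I((1+\varepsilon)nT)\le(1-\varepsilon)\log n$, then $\liminf R_{\rm ex}>0$.*

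On the exponential scale, the risk is therefore $(1-\mathsf R^2)^{T/2}$. For example, let $\mathcal B$ be the whole sphere and let $p/(nT)\to\gamma\in(0,\infty)$. By Dicker (2016, Corollaries 2–3), $M(nT)$ tends to the positive root $v$ of $\gamma v^2+(\gamma\sigma^2+1-\gamma)v=\gamma\sigma^2$. The sharp threshold for exact recovery is then

$$T=\frac{2\log n}{\log\{(1+\sigma^2)/(v+\sigma^2)\}}.$$

An oracle that knows $\beta$ has $v=0$. Ignorance of the coefficients thus moves the threshold, while ignorance of the other memberships does not.

**Corollary 1.4 (Any fixed number of groups, any design).** *Fix $b\in(0,1)$. Let $y_{it}=x_{it}^\top\beta_{z_i}+\sigma\xi_{it}$, with $K$ groups, iid covariates in $\mathbb R^p$, and independent standard Gaussian $\xi_{it}$. Let $\mathcal P$ contain all covariate laws, coefficients and $\sigma>0$ such that*

$$\max_{k\ne l}\mathbb E\exp\big\{-(x^\top(\beta_k-\beta_l))^2/(8\sigma^2)\big\}\le b.$$

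*If $T\to\infty$, $T=O(\log n)$ and $p=o(nT)$, then $R_H=b^{(1+o(1))T}$.*

The expectation is a Laplace transform of the squared random margin. For Gaussian design it equals $(1+1/(4r^2))^{-1/2}$, where $r$ is the noise-to-signal ratio of the pair.

### 1.2 Related literature

**Clustering and label recovery.** Supervised benchmarks for Gaussian clustering appear in Giraud & Verzelen (2019) and Ndaoud (2022). Xie & Huo (2027) resolve the critical window for Gaussian template models. Gao & Zhang (2022) give a general iterative framework whose conditions are verified model by model. Dreveton et al. (2024) give a general Chernoff lower bound, and attain it in Laplace and certain exponential-family mixtures under conditions on dimension and initialization. Their benchmark treats the component laws as known. Ours includes the cost of learning them.

**Regression with repeated measurements.** Bonhomme & Manresa (2015) and Su et al. (2016) prove classification consistency in long panels. Kong et al. (2020) estimate regression components from small batches. Theorem 1.3 identifies the panel length needed for exact recovery under arbitrary structure on a unit coefficient vector.

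**Independent views.** Conditional independence underlies identifiability results for nonparametric mixtures (Allman et al., 2009; Vandermeulen & Scott, 2019). It also underlies co-training (Blum & Mitchell, 1998; Balcan & Blum, 2010), where polynomially many unlabeled examples replace almost all labels. Bound (3) uses the co-training idea of agreement between views. Theorem 1.1 differs in keeping the sample size to first order and the risk to a constant factor, even below $1/n$.

Running a learner on every labeling is a device of Hopkins et al. (2022), and Tibshirani & Walther (2005) score partitions by their predictability. Our leave-one-out runs and their alignment follow Gao et al. (2017). The lower bound in Theorem 1.3 uses pinning (Montanari, 2008) and the approximate normality of posterior predictions (Reeves & Pfister, 2019). We prove the versions that we need.

## 2 INFORMATION-THEORETIC LIMITS

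The first proposition is the usual genie-aided bound.

**Proposition 2.1.** *For every class $\mathcal P$ in (1) and all $n\ge n_0(K,c_0)$, we have $R_S\le(5K/c_0)R_H$.*

Some slack in the reverse direction is unavoidable.

**Proposition 2.2.** *Let $K=2$ and $c_0=1/3$. There is a universal $c>0$ with the following properties.*

*(i) For every $T$, there are classes in (1) with $R_H\ge c$ for large $n$, although a learner trained on three quarters of each group and using all columns has error $o(1)$.*

*(ii) For every $\eta>0$ and integer $D\ge1$, there is $T$ such that, for all large $n$, some repeated-measurement class has $R_S(n,T)\le\eta$ and $R_H(n,T+D)\ge c$.*

*Remark 2.3.* Part (i) shows that columns must be deleted in Theorem 1.1. Part (ii) shows that $(1+\varepsilon)T$ in (2) cannot be replaced by $T$ plus a constant. The proofs are in Appendix B.

## 3 RECOVERY ALGORITHM

Set

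$$F=\lceil2/\varepsilon\rceil,\qquad c_1=\frac{c_0}{2KF},\qquad m=\lceil200\log(e^2K)/c_1\rceil,$$
$$L_1=\lceil2m/\varepsilon\rceil,\qquad s=3\max(L_1,\lceil2A\rceil),\qquad L_2=\lceil4s/\varepsilon\rceil,$$

and assume $T\ge L_2$. Cut the columns into $L_1$ *coarse* blocks of nearly equal length, and separately into $L_2$ *fine* blocks. Let $\mathcal S_1$ consist of the unions of $m$ coarse blocks, and $\mathcal S_2$ of the unions of $2s$ fine blocks. Each of these sets has at most $\varepsilon T$ columns.

A *recombined row* from a set $H$ of units is formed by copying each block from an independent, uniformly chosen unit of $H$.

**Algorithm 3.1.** Perform steps (i)–(iii) for each unit $i$. Break ties by fixed rules.

(i) **Train on every labeling.** For $v\in\mathcal Z_n$, remove unit $i$ and divide each group of $v$, in index order, into $F$ nearly equal folds. For $a\in[F]^K$, hold out fold $a_k$ of group $k$ and call it $H_k(v,a)$. Train $\mathcal A_S$ on the first $\lceil(1-\varepsilon)n_k(v)\rceil$ remaining rows of each group, labeled by $v$. Call the classifier $f_{v,a,S}$.

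(ii) **Initialize.** Define

$$U(v)=\sum_{e=1}^2\sum_{S\in\mathcal S_e}\sum_{a\in[F]^K}\sum_{k=1}^K\widehat P^{\,e}_{v,a,k}(f_{v,a,S}\ne k).$$

Here $\widehat P^{\,e}_{v,a,k}$ is the law of a recombined row from $H_k(v,a)$, with coarse blocks for $e=1$ and fine blocks for $e=2$. Let $\widehat v$ minimize $U$. Let $\widehat\delta$ be $(16/c_1)U(\widehat v)^{1/L_1}+n^{-1/2}$, rounded up to a multiple of $1/n$.

(iii) **Classify unit $i$.** Take $v=\widehat v$, $a=(1,\dots,1)$ and $q=\widehat\delta^{1/3}$. Write $f_S=f_{v,a,S}$, and let $x_1,\dots,x_{L_2}$ be the fine blocks of row $i$. For each label $k$:

- Let $\widehat Q_t$ be the empirical law of block $t$ in $H_k(v,a)$.
- Let $u_S(x_1,\dots,x_t)$ be the probability that $f_S\ne k$ when the later blocks are drawn independently from $\widehat Q_{t+1},\dots,\widehat Q_{L_2}$.
- Put $\varphi_{S,t}=u_S(x_1,\dots,x_{t-1},\cdot)$ and $\lambda_{S,t}=\inf\{y\ge0:\widehat Q_t(\varphi_{S,t}>y)\le q\}$.
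- Call block $t$ *suspicious for $k$* if $\varphi_{S,t}(x_t)>\lambda_{S,t}$ for some $S\in\mathcal S_2$.
- *Accept* $k$ if at most $s$ blocks are suspicious for $k$ and $f_S(x)=k$ for every $S\in\mathcal S_2$ that contains them all.

Let $\widehat k_i$ be the accepted label, or $1$ if there is none.

(iv) **Align.** Write $\widehat v^{(i)}$ for the initializer of run $i$. Let the permutation $\tau_i$ minimize $d_H(\tau\circ\widehat v^{(i)},\widehat v^{(1)})$. Return $\widehat z_i=\tau_i(\widehat k_i)$.

*Remark 3.2.* At most one label is accepted: for two accepted labels, some $S\in\mathcal S_2$ would contain both suspicious sets. Steps (i) and (ii) do not use row $i$. Only the boundedly many learners with $S\in\mathcal S_1\cup\mathcal S_2$ are called, so the maximum in Theorem 1.1 may be restricted to them.

## 4 LOCAL REFINEMENT

In Sections 4 and 5 we fix one run $i$. Let $\pi_v$ be a permutation attaining $\bar h(v,z)$.

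**Theorem 4.1.** *There are $\delta_0\in(0,c_0/4]$ and $C$, depending only on $K,c_0,\varepsilon,A$, such that*

$$\mathbb P\Big(\bar h(\widehat v,z)\le\widehat\delta\le\delta_0,\ \ \widehat k_i\ne\pi_{\widehat v}(z_i)\Big)\le C\,\mathbb E\big[U(\widehat v)+\min(1,\widehat\delta)^{s/3}\big]+Ce^{-\sqrt n}.$$

*Remark 4.2.* The selected classifiers may have true error far above $U(\widehat v)$, because each block is validated only outside a set of probability about $q$. Step (iii) detects and deletes blocks that fall in these sets. More than $s$ of them occur with probability $O(q^s)$.

## 5 INITIALIZATION

No learner, however it behaves on wrong labels, can make a distant labeling look accurate on recombined rows.

**Theorem 5.1.** *With probability at least $1-Ce^{-\sqrt n}$, every $v\in\mathcal Z_n$ with $\bar h(v,z)\ge n^{-1/2}$ satisfies*

$$U(v)\ge\big(c_1\bar h(v,z)/16\big)^{L_1}.$$

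*On this event, $\bar h(\widehat v,z)\le\widehat\delta$.*

*Remark 5.2.* A wrong labeling splits some true group between two labels. A classifier can separate the two parts only through an unlikely fluctuation in one of its blocks. Doing so after every deletion of $m$ blocks needs at least $m$ such fluctuations, which is too unlikely even for a search over all labelings.

Appendix C proves both theorems and completes Theorem 1.1.

## 6 DISCUSSION

With repeated measurements and a fixed number of groups of comparable size, the statistical theory of membership recovery reduces to that of supervised learning, within the slack in (2). Any new classification bound becomes a clustering bound. Theorem 1.3 shows that the reduction is precise enough to give sharp thresholds.

The result is information-theoretic. The algorithm enumerates labelings and its constants are large, so it does not supply the efficient initializer for three or more groups sought by Anonymous (2027). Evidence of computational gaps in sparse clustering (Löffler et al., 2022) suggests that no equally general efficient reduction exists. Growing $K$ and serially dependent measurements remain open.

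## A NOTATION AND AUXILIARY RESULTS

Constants $c,C$ depend only on the quantities fixed in the statement being proved. We take $n$ large, since the bounds in Theorems 1.1, 4.1 and 5.1 are trivial for bounded $n$. In particular, step (i) has enough training rows. Any randomness of a learner is counted as part of its training data.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990): the empirical distribution function of $N$ iid variables has uniform error above $y$ with probability at most $2e^{-2Ny^2}$.

**Fact A.1.** *Let $v,z\in\mathcal Z_n$, $d=n\bar h(v,z)\ge1$ and $n_{jk}=|\{i:z_i=j,\ v_i=k\}|$. There are $j$ and $k\ne l$ with $n_{jk}\ge c_0d/K$ and $n_{jl}\ge\max(n_{jk},c_0n/K)$.*

*Proof.* Let $l(j)$ maximize $n_{jl}$, so that $n_{j,l(j)}\ge c_0n/K$. If $l(\cdot)$ is a bijection, the other entries sum to at least $d$. One of them is then at least $d/K^2\ge c_0d/K$. Otherwise take $k$ outside the range of $l(\cdot)$. Some $j$ has $n_{jk}\ge c_0n/K$. In both cases take $l=l(j)$. □

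**Fact A.2.** *For $0<t\le1$, a Hamming ball of radius $tn$ in $[K]^n$ has at most $(eK/t)^{tn}$ points. For $z\in\mathcal Z_n$ and distinct permutations $\pi,\pi'$, we have $d_H(\pi\circ z,\pi'\circ z)\ge2c_0n$.*

*Proof.* Use $\sum_{j\le tn}\binom nj\le(e/t)^{tn}$. Distinct permutations differ on at least two labels. □

## B INFORMATION-THEORETIC LOWER BOUNDS

### B.1 Proof of Proposition 2.1

Given a clustering estimator, build a learner as follows. Replace one row of a largest group by the test row, shuffle the rows uniformly, and cluster. Align the output with the $n-1$ known labels, and return the label of the test row. Since $c_0<1/K$, the new membership vector lies in $\mathcal Z_n$.

If $\bar h\le c_0/4$, Fact A.2 shows that the alignment is the one attaining $\bar h$. Given the shuffled array and its memberships, the test row is uniform within its group. The error for each group is therefore at most

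$$\mathbb P(\bar h>c_0/4)+\mathbb E\bar h/c_0\le5\,\mathbb E\bar h/c_0.$$

Sum over the groups. □

### B.2 Proof of Proposition 2.2

Identify the labels with $\mathbb F_2$. An *informative* measurement is $(x,\langle x,\theta\rangle+z_i)$, where $x$ is uniform on $\mathbb F_2^p$ and $\theta$ is unknown. Other measurements are blank.

For (i), let only the first column be informative, and take $p=\lfloor n/2\rfloor$. For (ii), choose a positive integer $\lambda$ with $2e^{-\lambda}<\eta$. Take $T=4D\lambda$ and $p=\lfloor(\lambda-1/4)n\rfloor$, and let each measurement be informative with probability $\lambda/T$.

In both cases the labeled equations have rank $p$ with probability $1-o(1)$. The learner then knows $\theta$, and it errs only on blank test rows. This gives the supervised bounds.

Now let $\theta$ and $z$ be uniform, and use $T+D$ columns in (ii). The mutual information between $z$ and the data, in bits, is at most the expected number of equations minus their expected rank. This is $(1/2+o(1))n$. A ball $\{\bar h\le0.01\}$ has at most $2^{1+0.081n}$ points, so Fano's inequality gives $\mathbb P(\bar h>0.01)\ge0.45-o(1)$. Finally, $z\in\mathcal Z_n$ with probability $1-o(1)$. □

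## C PROOFS FOR THE REDUCTION

### C.1 Proof of Theorem 4.1

Write $L=L_2$. Let $Q_t$ be the law of fine block $t$ in the true group of unit $i$.

**Step 1. Uniform regularity.** Fix a multiple $\delta$ of $1/n$ in $[n^{-1/2},\delta_0]$ and a vector $v\in\mathcal Z_n$ with $\bar h(v,z)\le\delta$. Form the objects of step (iii) for this $v$, with $q=\delta^{1/3}$ and $k=\pi_v(z_i)$. Call $t$ *regular* if

$$Q_t(\varphi_{S,t}>y)\le\widehat Q_t(\varphi_{S,t}>y)+q\qquad\text{for all }y\ge0,\ S\in\mathcal S_2. \tag{5}$$

The function $\varphi_{S,t}$ depends on the training rows, on the held-out blocks after $t$, and on $x_1,\dots,x_{t-1}$. It is therefore independent of block $t$ of the held-out rows.

The held-out set has at least $c_1n$ units, and at most $\delta n$ of them lie outside true group $z_i$. For small $\delta_0$, these form a fraction at most $q/2\le1/2$. Apply DKW with tolerance $q/2$ to the other units. For a given $S$ and $t$, (5) fails with probability at most $2\exp(-c_1n\delta^{2/3}/4)$.

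There are at most $K!(eK/\delta)^{\delta n}$ choices of $v$. Decrease $\delta_0$ so that $\delta\log(eK/\delta)\le c_1\delta^{2/3}/8$ for $\delta\le\delta_0$. A union bound shows that every $t$ is regular for every such pair $(\delta,v)$, except with probability

$$Cn\exp(-c_1n^{2/3}/8)\le Ce^{-\sqrt n}.$$

**Step 2. Consequences of regularity.** Abbreviate $\varphi=\varphi_{S,t}$ and $\lambda=\lambda_{S,t}$. We have $\widehat Q_t(\varphi>\lambda)\le q$, while $\widehat Q_t(\varphi>y)>q$ for $0\le y<\lambda$. For regular $t$, (5) gives

$$Q_t(\varphi>\lambda)\le2q \tag{6}$$

and

$$Q_t[\varphi\mathbf 1\{\varphi\le\lambda\}]\le\int_0^\lambda Q_t(\varphi>y)\,dy\le2\widehat Q_t\varphi=2u_S(x_1,\dots,x_{t-1}). \tag{7}$$

**Step 3. The correct label is accepted.** Condition on everything except row $i$. This fixes $\widehat v$ and $\widehat\delta$. Suppose $\bar h(\widehat v,z)\le\widehat\delta\le\delta_0$, and take $k=\pi_{\widehat v}(z_i)$. The blocks $x_t\sim Q_t$ are independent, and regularity of $t$ is determined by $x_1,\dots,x_{t-1}$.

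By (6), given the earlier blocks, $t$ is both regular and suspicious with probability at most $2^{L+1}q$. So all blocks are regular and more than $s$ are suspicious with probability at most $2^L(2^{L+1}q)^s=C\widehat\delta^{s/3}$.

The other way to reject $k$ is that $f_S(x)\ne k$ for some $S$ containing all suspicious blocks. In that case $\varphi_{S,t}(x_t)\le\lambda_{S,t}$ for every $t$. Outside $S$ this holds by definition. Inside $S$ it holds because $\varphi_{S,t}$ is constant and $q<1$.

Since $u_S(x_1,\dots,x_L)=\mathbf 1\{f_S(x)\ne k\}$, applying (7) for $t=L,\dots,1$ yields

$$\mathbb E\Big[\mathbf 1\{f_S(x)\ne k\}\prod_{t=1}^L\mathbf 1\{t\text{ regular},\ \varphi_{S,t}(x_t)\le\lambda_{S,t}\}\Big]\le2^Lu_S(\emptyset).$$

The numbers $u_S(\emptyset)$ are terms of $U(\widehat v)$, so their sum is at most $U(\widehat v)$. If $k$ is accepted, then $\widehat k_i=k$ by Remark 3.2. Take expectations and add the failure probability of Step 1. □

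### C.2 Proof of Theorem 5.1

Write $L=L_1$ and use coarse blocks. Fix $v$ with $h=\bar h(v,z)\ge n^{-1/2}$, put $d=nh$, and take $j,k,l$ from Fact A.1.

The folds of groups $k$ and $l$ can be chosen separately. So for some $a$, the set $H_k(v,a)$ contains a set $J$ of at least $c_1d$ units of true group $j$, and $H_l(v,a)$ contains a set $J'$ of at least $c_1n$ such units. These choices are not random.

Condition on the training rows of $(v,a)$, and write $f_S=f_{v,a,S}$. Let $Q_t$ be the law of block $t$ in group $j$, and put $q=\sqrt h/8$.

**Step 1. A coloring.** For each $S\in\mathcal S_1$, color sequences of blocks by backward induction. A complete sequence is *blue* if $f_S=k$ on it, and *red* otherwise. A prefix $w$ of length $t-1$ is blue if

$$Q_t\{x:(w,x)\text{ is blue}\}\ge q,$$

and red otherwise. Colors do not depend on the blocks in $S$. Appending such a block therefore preserves the color.

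**Step 2. Few blocks are atypical.** Call $t$ *bad* if there are an $S\in\mathcal S_1$ and a prefix of length $t-1$, assembled from blocks of units in $J\cup J'$, such that one of the following holds:

- the prefix is blue, and fewer than $q|J'|/2$ units of $J'$ extend it to a blue prefix;
- the prefix is red, and fewer than $|J|/2$ units of $J$ extend it to a red prefix.

Given their earlier blocks, the units in $J\cup J'$ have iid $t$-th blocks with law $Q_t$. There are at most $(2n)^L$ choices of $S$ and prefix. By binomial tail bounds, the conditional probability that $t$ is bad is at most

$$(2n)^L\big[e^{-q|J'|/8}+(4q)^{|J|/2}\big]\le2(2n)^L(h/4)^{c_1d/128}\le(h/4)^{c_1d/200}.$$

The first inequality uses $\sqrt h\ge(h/2)\log(4/h)$, and the second uses $d\ge\sqrt n$. By successive conditioning and the choice of $m$, at least $m$ blocks are bad with probability at most

$$2^L(h/4)^{c_1md/200}\le2^L\big(h/(e^2K)\big)^d.$$

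At most $K!(eK/h)^d$ vectors $v$ have this value of $d$. Summing over $d\ge\sqrt n$ shows that, except with probability $Ce^{-\sqrt n}$, every such $v$ has fewer than $m$ bad blocks.

**Step 3. The score is large.** Choose $S\in\mathcal S_1$ containing all bad blocks.

Suppose the empty prefix is blue for $S$, and generate a recombined row from $H_l(v,a)$. At each step, with probability at least $c_1q/2$, the chosen unit lies in $J'$ and the prefix stays blue. Hence $f_S=k\ne l$ with probability at least $(c_1q/2)^L$.

If the empty prefix is red, use $H_k(v,a)$ and $J$ in the same way. Then $f_S\ne k$ with probability at least $(c_1h/2)^L$.

Since $q\ge h/8$, both cases give $U(v)\ge(c_1h/16)^L$. The last assertion of the theorem follows from the definition of $\widehat\delta$. □

### C.3 Proof of Theorem 1.1

Let $\eta$ be the maximal error in the statement. For $v=z$, a recombined row from $H_k(z,a)$ has exactly the law of a row from group $k$, by (1). It is also independent of the training rows. Thus $\mathbb EU(z)\le C\eta$.

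Since $U(\widehat v)\le U(z)$ and $s/3\ge\max(L_1,2A)$,

$$\min(1,\widehat\delta)^{s/3}\le C\big(U(z)+n^{-A}\big).$$

Markov's inequality gives $\mathbb P(\widehat\delta>\delta_0)\le C(\eta+n^{-A})$. Write $\pi_i=\pi_{\widehat v^{(i)}}$. By Theorems 4.1 and 5.1, run $i$ satisfies

$$\bar h(\widehat v^{(i)},z)\le c_0/4\qquad\text{and}\qquad\widehat k_i=\pi_i(z_i),$$

except with probability $C(\eta+n^{-A})$. If this holds for runs $1$ and $i$, Fact A.2 forces $\tau_i=\pi_1\pi_i^{-1}$. Then $\widehat z_i=\pi_1(z_i)$. Average over $i$. □

## D REPEATED MEASUREMENTS

**Proof of (2).** The lower bound is Proposition 2.1. For the upper bound, apply Theorem 1.1 to $T'$ columns with $\varepsilon'=\varepsilon/(1+\varepsilon)$. The training rows of group $k$ contain at least $n_kT$ iid measurements, which can be rearranged into $n_k$ rows of length $T$. The test row keeps at least $T$ columns. So any learner for $(n,T)$ supplies all the $\mathcal A_S$, with unchanged error. □

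**Proof of (3).** Cut each row into three parts of length $T$. For $v\in\mathcal Z_n$, train the learner on the first parts with labels $v$. Let $w_v,w_v'\in[K]^n$ be its predictions on the second and third parts. Let $\widehat z$ minimize $D(v)=d_H(w_v,v)+d_H(w_v',v)$. We have $\mathbb ED(z)\le2n\operatorname{err}$.

Let $\operatorname{Ent}(w)$ be the empirical conditional entropy of $w$ given $z$, and put $\phi(t)=t\log(eK/t)$. Given the first parts, $w_v$ and $w_v'$ are independent, and their coordinates are iid within true groups. By the method of types, each equals a given $w$ with probability at most $e^{-n\operatorname{Ent}(w)}$. Also, at most $e^{n\operatorname{Ent}(v)}$ vectors share the matrix $(n_{jk})$ of $v$.

Let $h=\bar h(v,z)=d/n>0$. Fact A.1 gives an entry with $c_0d/K\le n_{jk}\le n_j(z)/2$. By concavity of $x\log(n_j(z)/x)$, this implies $\operatorname{Ent}(v)\ge c\phi(h)$. Choose $\kappa>0$ so that $\phi(\kappa h)\le c\phi(h)/8$ for all $h\le1$.

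The ball of radius $\kappa d$ around $v$ has at most $e^{n\phi(\kappa h)}$ points. By Fano's inequality, each has $\operatorname{Ent}(w)\ge\operatorname{Ent}(v)-\phi(\kappa h)$. Therefore

$$\mathbb P(D(v)\le\kappa d)\le e^{-2n\operatorname{Ent}(v)+4n\phi(\kappa h)}\le e^{-3n\operatorname{Ent}(v)/2}.$$

At most $K!(d+1)^{K^2}$ matrices correspond to a given $d$. Since $D(\widehat z)\le D(z)$,

$$n\,\mathbb E\bar h(\widehat z,z)\le\frac{\mathbb ED(z)}\kappa+K!\sum_{d=1}^nd(d+1)^{K^2}\Big(\frac d{eKn}\Big)^{cd/2}.$$

The sum tends to zero by dominated convergence. □

## E PROOFS FOR MIXED REGRESSION

Write $P_\beta$ for the law of one ordinary regression observation. All bounds in E.1 and E.2 are uniform in $p$ and $\mathcal B$.

### E.1 Upper bound in Theorem 1.3

We first turn a bound on expected risk into a bound that holds with high probability.

**Lemma E.1.** *Fix $a\in(0,1/2)$ and suppose $\alpha:=\sqrt{1-M(N)}\ge2a$. From $N+\lceil N^{0.9}\rceil$ ordinary observations, one can construct a unit vector $u$ such that, for every $\beta\in\mathcal B$, $u^\top\beta\ge\alpha-a$ with probability at least $1-Ce^{-cN^{1/6}}$.*

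*Proof.* Take a nonrandomized estimator with risk at most $M(N)+a^2/8$. By Markov's inequality, its squared error is at most $M(N)+a^2/4$ with probability at least $c_2=a^2/16$. On that event, its normalization has inner product at least $\alpha-a/2$ with $\beta$. Let $\mathcal G$ be the set of $N\times(p+1)$ data matrices with this last property.

Let $D$ be the observed matrix. Put $\vartheta=N^{-2/3}$ and $D'=\sqrt{1-\vartheta}\,D+\sqrt\vartheta\,Z$, with $Z$ standard Gaussian. The row covariance of $D$ has eigenvalues in $[c,C]$. That of $D'$ differs from it by a matrix of rank at most two and norm $O(\vartheta)$. The Kullback–Leibler divergence between the laws of $D'$ and $D$ is thus $O(N\vartheta^2)=o(1)$.

It follows that $G(D)=\mathbb P(D'\in\mathcal G\mid D)$ is at least $c_2/4$ with probability at least $c_2/4$. By Gaussian concentration, except with probability $Ce^{-cN^{1/6}}$, the matrix $D$ is within Frobenius distance $N^{1/12}$ of some $D_0$ with $G(D_0)\ge c_2/4$. Cauchy–Schwarz for the Gaussian likelihood ratio gives

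$$G(D)\ge G(D_0)^2\exp(-\|D-D_0\|_F^2/\vartheta)\ge c\exp(-N^{5/6}).$$

Apply the normalized estimator to $\lceil\exp(2N^{5/6})\rceil$ conditionally independent draws of $D'$. Except with negligible probability, one draw lies in $\mathcal G$. Among the resulting unit vectors, maximize the average of $y\,x^\top u$ over the remaining observations. By Bernstein's inequality and a union bound, all these averages are within $a/4$ of their means $u^\top\beta$, except with probability $Ce^{-cN^{0.9}}$. □

Now take $N=\lfloor(1-\varepsilon)nT\rfloor$ and a small $a$. If $\alpha<2a$, then $I(N)\le2a^2/\sigma^2\le\varepsilon$, and the upper bound is trivial.

Otherwise apply Theorem 1.1 with a small $\varepsilon'\le\varepsilon/2$. Multiplying responses by their labels gives the learner at least $N+\lceil N^{0.9}\rceil$ ordinary observations. It computes $u$ and classifies by the sign of $\sum_{t\notin S}y_tx_t^\top u$.

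For standard normal $X,Y$ with correlation $\rho\in(0,1)$, we have $\mathbb E\exp\{-\rho XY/(1-\rho^2)\}=\sqrt{1-\rho^2}$. The learner's error is therefore at most

$$2\Big(1-\frac{(\alpha-a)^2}{1+\sigma^2}\Big)^{(1-\varepsilon')T/2}+Ce^{-cN^{1/6}}.$$

For small $a$ and $\varepsilon'$, the first term is at most $2e^{-T[I(N)-\varepsilon/2]}$. Since $I$ is bounded and $T=O(\log n)$, a large $A$ makes the remainders negligible. Since $T\to\infty$, the constant is absorbed. This proves the bound on $R_H$.

For exact recovery, apply this bound with a smaller $\varepsilon$, and use monotonicity of $I$ and $R_{\rm ex}\le nR_H$. □

### E.2 Lower bound in Theorem 1.3

Put a prior on $\mathcal B$, and let $O_1,O_2,\dots$ be iid from $P_\beta$ given $\beta$. After $j$ observations, let $\mu_j$ and $\Sigma_j$ be the posterior mean and covariance. Set $V_j=\operatorname{tr}\Sigma_j=1-\|\mu_j\|^2$. Let $\widetilde P_j$ be the law with $x\sim N(0,I_p)$ and $y\mid x\sim N(x^\top\mu_j,\sigma^2+V_j)$.

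**Lemma E.2.** *(i) $\mathbb E\operatorname{tr}\Sigma_j^2\le(3+\sigma^2)\,\mathbb E(V_j-V_{j+1})$.*

*(ii) The conditional law of $O_{j+1}$ given the past is within total variation $C(\operatorname{tr}\Sigma_j^2)^{1/10}$ of $\widetilde P_j$.*

*Proof.* Drop the index $j$. Given $x$, the best linear update from $y$ lowers the risk by $X/Y$, where $X=x^\top\Sigma^2x$ and $Y=x^\top\Sigma x+\sigma^2$. We have $\mathbb EX=\operatorname{tr}\Sigma^2$ and $\mathbb EXY\le(3+\sigma^2)\operatorname{tr}\Sigma^2$. Part (i) follows from $\mathbb E(X/Y)\ge(\mathbb EX)^2/\mathbb EXY$.

For (ii), let $\zeta,\zeta'$ be independent posterior copies of $\beta-\mu$, and put $\nu=\operatorname{tr}\Sigma^2\le1$. Then $\|\zeta\|^2=V-2\mu^\top\zeta$, and both $\mathbb E|\mu^\top\zeta|$ and $\mathbb E|\zeta^\top\zeta'|$ are at most $\nu^{1/4}$. Consequently

$$\mathbb E_x\big|\mathbb E_\zeta e^{\mathrm i\omega x^\top\zeta}-e^{-\omega^2V/2}\big|^2=\mathbb Ee^{-\omega^2\|\zeta-\zeta'\|^2/2}-2e^{-\omega^2V/2}\mathbb Ee^{-\omega^2\|\zeta\|^2/2}+e^{-\omega^2V}\le C\omega^2\nu^{1/4}.$$

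Multiply by $e^{-\sigma^2\omega^2}$ and apply Plancherel's identity. The two conditional densities of $y-x^\top\mu$ have mean squared $L^2$ distance at most $C\nu^{1/4}$. Their second moments, averaged over $x$, are bounded. Their mean $L^1$ distance is therefore at most $C(R^{1/2}\nu^{1/8}+R^{-2})$ for every $R>0$. Take $R=\nu^{-1/20}$. □

**Step 1. A stable stretch of the posterior.** Let $N_1=\lfloor(1+\varepsilon)nT\rfloor$, $M=M(N_1)$ and $I=I(N_1)$. Fix a small $a>0$. For compact $\mathcal B$, the minimax risk is the supremum of the Bayes risks (the minimax theorem; Le Cam, 1986). Choose a prior with $\mathbb EV_{N_1}\ge M-a$.

Let $b_1$ be an integer depending only on $\sigma$, chosen in Step 2. Set

$$B=T^{b_1},\qquad J=T^{b_1+2},\qquad b_2=10b_1+30,\qquad n_*=\lfloor nT^{-b_2}\rfloor.$$

The interval $[nT,N_1]$ contains at least $cT^{b_2}$ disjoint windows of length $n_*T+J$. On one of them, starting at $N_0$, the nonincreasing sequence $\mathbb EV_j$ drops by at most $\Delta=CT^{-b_2}$.

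Write $\mathcal D=(O_1,\dots,O_{N_0})$, and let $\mu,V,\widetilde P$ be the quantities at time $N_0$. Since $\mathbb EV\ge M-a$ and $V\le1$,

$$\mathbb P(V\ge M-2a)\ge a. \tag{8}$$

Within the window, $\mathbb E\|\mu_j-\mu\|^2\le\Delta$ by the martingale property, and $\operatorname{TV}(\widetilde P_j,\widetilde P)\le C\|\mu_j-\mu\|$. Put $j_0=N_0+(n_*-1)T$. Lemma E.2 and coupling one observation at a time give

$$\mathbb E\operatorname{TV}\big(\mathcal L(O_{j_0+1},\dots,O_{j_0+J}\mid O_1,\dots,O_{j_0}),\ \widetilde P^{\otimes J}\big)\le CJ\Delta^{1/10}=o(1). \tag{9}$$

**Step 2. An ambiguous law.** Define $I_V=\frac12\log\{(1+\sigma^2)/(V+\sigma^2)\}$ and

$$g(x,y)=\exp\{I_V-y\,x^\top\mu/(\sigma^2+V)\}.$$

Completing the square shows that $Q=g\widetilde P$ is a probability law. Under $Q$, the variables $x$ and $y$ are independent and centered Gaussian, and $x^\top\mu$ and $y$ have bounded variances. Thus $Q$ is invariant under $y\mapsto-y$. Also, $\log g$ has mean $I_V$ and bounded sub-exponential norm under $Q$.

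Choose $b_1$ so that $Q(g>B)\le T^{-2}$, and put $\bar g=\min(g,B)$. Then $\widetilde P\bar g\in[1-T^{-2},1]$, and the normalization of $\bar g\widetilde P$ is within total variation $T^{-2}$ of $Q$.

We also need $Z:=P_\beta\bar g\to1$ in probability. This is immediate when $\mu=0$. Otherwise put $e=\mu/\|\mu\|$, so that $\bar g$ depends only on $(x^\top e,y)$. Under $P_\beta$ and $\widetilde P$, this pair is centered Gaussian with the same variances. The correlations are bounded away from $\pm1$, and the covariances differ by $e^\top(\beta-\mu)$. Lemma E.2(i) therefore gives

$$\mathbb E|Z-\widetilde P\bar g|\le CB\,\mathbb E(\operatorname{tr}\Sigma_{N_0}^2)^{1/4}\le CB\Delta^{1/4}=o(1).$$

**Step 3. Planting an ambiguous row.** As in Anonymous (2027, Appendix C), give independent uniform labels to a set $\mathcal F$ of units, here of size $n_*$. Fix and reveal balanced labels elsewhere. Orient the estimator to agree with at least half of the fixed labels, and let $\mathcal E$ be its set of errors in $\mathcal F$. Then $n\bar h\ge|\mathcal E|$. The rows outside $\mathcal F$ can be built from $\mathcal D$, so we may let the estimator see $\mathcal D$ and the rows in $\mathcal F$.

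Fix $i\in\mathcal F$. Build the other rows of $\mathcal F$ from $O_{N_0+1},\dots,O_{j_0}$ and their labels. In a *planted* experiment, accept each later observation with probability $\bar g/B$. Form row $i$ from the first $T$ accepted observations, with responses multiplied by $z_i$. Given $(\beta,\mathcal D)$, accepted observations are iid with law $\bar gP_\beta/Z$. So the likelihood ratio of the planted experiment to the real one is

$$\ell_i=\prod_{t=1}^T\frac{\bar g(x_{it},z_iy_{it})}{Z}.$$

Under $\widetilde P^{\otimes J}$, at least $T$ observations are accepted with probability $1-o(1)$. By (9) and Step 2, we may therefore replace the accepted sample by a draw from $Q^{\otimes T}$. This changes its joint law with $\mathcal D$, the other rows and all labels by $o(1)$ in total variation.

After the replacement, the symmetry of $Q$ makes $z_i$ independent of everything observed. Moreover, $\sum_t\log g(x_{it},z_iy_{it})\le T(I_V+a)$ with probability $1-o(1)$. By (8), the planted experiment gives probability at least $a/2-o(1)$ to the event

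$$i\in\mathcal E,\qquad V\ge M-2a,\qquad\sum_t\log g(x_{it},z_iy_{it})\le T(I_V+a).$$

Planting does not change the law of $Z$, so we may also require $Z\ge e^{-a}$. On the resulting event, $\ell_i\le\bar\ell:=\exp\{T[I+(2+\sigma^{-2})a]\}$. Hence, in the real experiment,

$$\mathbb E\big[\ell_i\mathbf 1\{\ell_i\le\bar\ell\}\mathbf 1\{i\in\mathcal E\}\big]\ge a/3\qquad\text{for all }i\in\mathcal F. \tag{10}$$

**Step 4. Completion.** By (10), $R_H\ge an_*/(3n\bar\ell)$. Since $n/n_*=e^{o(T)}$, a small $a$ gives the stated lower bound.

For exact recovery, put $Y=n_*^{-1}\sum_{i\in\mathcal F}\ell_i\mathbf 1\{\ell_i\le\bar\ell\}$. Given $(\beta,\mathcal D)$, the $\ell_i$ are independent with mean one, so $\mathbb EY^2\le1+\bar\ell/n_*$. By (10) and Cauchy–Schwarz,

$$\mathbb P(\mathcal E\ne\emptyset)\ge\frac{a^2}{9(1+\bar\ell/n_*)}.$$

If $TI\le(1-\varepsilon)\log n$ and $a$ is small, then $\bar\ell/n_*\to0$. Thus $\liminf R_{\rm ex}>0$. □

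### E.3 Proof of Corollary 1.4

Fix a large $B$. Let $\Psi$ consist of the functions $\alpha[(y-x^\top\beta')^2-(y-x^\top\beta)^2]$, clipped to $[-B,B]$. Before clipping, these are polynomials of degree three in $2p+1$ parameters. By the sign-pattern bound of Warren (1968), $\Psi$ has VC-subgraph dimension $O(p)$.

Each group supplies at least $cnT$ training observations. The VC bound for bounded classes (van der Vaart & Wellner, 1996) shows that the expected uniform error of the group averages of $e^{\pm\psi}$ is $O(e^B\sqrt{p/(nT)})=o(1)$. By bounded differences, this error is at most $e^{-B}$ except with probability $Ce^{-cnT}$.

For $k<l$, let $\psi_{kl}$ minimize $\max(\widehat P_ke^{-\psi},\widehat P_le^{\psi})$ over $\Psi$, to within $e^{-B}$. For half the log-likelihood ratio, both population means equal the expectation in the corollary. Clipping adds at most $e^{-B}$. Hence both population means for $\psi_{kl}$ are at most $b+4e^{-B}$.

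Decide between $k$ and $l$ by the sign of $\sum_{t\notin S}\psi_{kl}(x_t,y_t)$, and output a label that wins all its comparisons. By Markov's inequality, the error is at most

$$K^2(b+4e^{-B})^{(1-\varepsilon)T}+Ce^{-cnT}.$$

Apply Theorem 1.1 with a large $A$. Letting $B\to\infty$ and $\varepsilon\to0$ gives the upper bound.

For the lower bound, take $x=(G,0,\dots,0)$ with $G$ standard normal, $\sigma=1$, and $\beta_k=(k\Lambda,0,\dots,0)$, where $(1+\Lambda^2/4)^{-1/2}=b$. Adjacent groups have Chernoff information $-\log b$. Chernoff's theorem gives $R_S\ge b^{(1+o(1))T}$, and Proposition 2.1 completes the proof. □
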